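# Conditioning a Two-Variable Theory Is Quasi-Polynomial or #P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skolemization makes weighted model counting tractable for every two-variable sentence. When evidence on binary predicates is added, some sentences stay tractable and others become #P-hard. We prove that almost no room is left between these cases. Fix a two-variable theory, with any use of negation, equality and quantifier alternation, and declare each predicate open-world or closed-world. Counting its models under arbitrary evidence is then either #P-hard or possible in time $n^{O(\log n)}$ for domain size $n$. The proof attaches to the theory a weighted counting constraint satisfaction problem of the same complexity, up to this overhead. It has to cope with closed-world data, which constrains every pair of objects, and with the cancellations caused by Skolem weights. With three variables the statement is false, unless all of #P has algorithms of this speed.

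## 1 Introduction

Weighted first-order model counting (WFOMC) sums the weights of the models of a sentence over a finite domain. Inference in Markov logic and in probabilistic logic programs reduces to it. For universal sentences with two variables, it takes time polynomial in the domain size (Van den Broeck 2011). Van den Broeck, Meert, and Darwiche (2014) extended this to all two-variable sentences, by a Skolemization that trades existential quantifiers for predicates of weight $-1$. Their transformation stays correct when evidence is conjoined to the sentence.

The running time does not survive, because evidence on binary predicates can make counting #P-hard (Van den Broeck and Davis 2012). Positive results therefore restrict the evidence, to bounded Boolean rank (Van den Broeck and Darwiche 2013) or bounded treewidth (Kůla et al. 2025). A modeler, however, chooses the theory and is handed the data. This raises the opposite question. What can the complexity of a fixed theory be when the evidence is arbitrary?

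Our main contribution is a *quasi-dichotomy*: the problem is #P-hard or solvable in time $n^{O(\log n)}$. We obtain it from the dichotomy for counting constraint satisfaction problems (#CSP). The two settings differ in three ways. A #CSP instance may leave a pair of objects unconstrained, whereas under the closed-world assumption even a missing link is information. A #CSP instance may repeat constraints and weights, whereas evidence is given once. Finally, Skolem weights can cancel the hard part of a sum, so a theory may contain a hard constraint and still be easy.

The result has several consequences. First, it applies to inference in two-variable Markov logic networks and tight probabilistic logic programs over a given database. Second, it covers every problem of counting vertex sets or colorings defined by a two-variable formula, such as dominating sets, kernels and matrix partitions. Finally, it identifies two as the largest number of variables for which such a classification exists.

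We obtain polynomial time, in place of $n^{O(\log n)}$, for guarded theories and for theories without closed binary predicates. We do not know whether this improvement holds in general.

## 2 Model Counting with Evidence

We first define the task and then rewrite it as a sum over assignments of states to objects.

### 2.1 Background

Sentences use the variables $x,y$, unary and binary predicates, and equality. They contain no constants or functions. Each predicate has one weight for its true ground atoms and one for its false ones. The weight of a model is the product over all ground atoms. We write $\mathrm{WFOMC}(\Delta,D)$ for the total weight of the models of $\Delta$ with nonempty domain $D$.

Let $\Lambda$ be a finite set of functions on a finite domain. An instance of $\#\mathrm{CSP}(\Lambda)$ applies functions from $\Lambda$ to tuples of variables. Its value is the sum, over all assignments, of the product of these applications. Cai and Chen (2017, Theorem 1) proved that *if the functions take algebraic values, then $\#\mathrm{CSP}(\Lambda)$ is in polynomial time or #P-hard.* Reductions are polynomial-time Turing reductions unless we say otherwise.

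### 2.2 Definitions

**Definition 1 (Conditioning).** A *theory* consists of

- a two-variable sentence $\Delta$,
- rational weights, which are positive for binary predicates, and
- a declaration of each predicate as *closed*, *open* or, if it is unary, *latent*.

The input of $\mathrm{Cond}(\Delta)$ is a list $D$ of $n$ objects and a consistent conjunction $\phi$ of ground literals. This evidence decides all closed atoms, any set of open atoms, and no latent atom. The output is $\mathrm{WFOMC}(\Delta\wedge\phi,D)$.

**Theorem 1 (Quasi-dichotomy).** *For every theory there is a finite set $\Lambda$ of functions with real algebraic values such that*

1. *$\#\mathrm{CSP}(\Lambda)$ reduces to $\mathrm{Cond}(\Delta)$ in polynomial time, and*
2. *$\mathrm{Cond}(\Delta)$ reduces to $\#\mathrm{CSP}(\Lambda)$ in time $n^{O(\log n)}$.*

*Hence $\mathrm{Cond}(\Delta)$ is #P-hard or computable in time $n^{O(\log n)}$.*

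### 2.3 Motivation

Let $\mathtt{Link}$ be closed and $\mathtt{In}$ latent, with all weights equal to one. Consider

$$\forall x\forall y,\ x\neq y\wedge \mathtt{In}(x)\wedge \mathtt{In}(y)\Rightarrow \mathtt{Link}(x,y), \tag{1}$$

$$\forall x\forall y,\ x\neq y\wedge \neg\mathtt{In}(x)\wedge \neg\mathtt{In}(y)\Rightarrow \neg\mathtt{Link}(x,y). \tag{2}$$

Formula 1 counts cliques and Formula 2 counts independent sets, so each is #P-hard. Their conjunction is easy. Any two of its models differ on at most two objects, and one model can be found by 2-SAT. The conjunction still contains both hard constraints, but the data can no longer switch them off.

Existential quantifiers hide constraints in a second way. After Skolemization, a state that needs a witness occurs twice, with weights $1$ and $-1$. The copies cancel when no witness is possible. Whether this happens depends on the data and on the cancellations at other objects.

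### 2.4 Normal Forms

Prefix $\Delta$ with a vacuous $\forall x\forall y$, and Skolemize the other quantifiers from the inside out (Van den Broeck, Meert, and Darwiche 2014). One step replaces $\exists y\,\theta$ by a new atom $\mathtt Z(x)$ and adds the universal clauses

$$\mathtt Z(x)\vee\neg\theta,\qquad \mathtt S(x)\vee\mathtt Z(x),\qquad \mathtt S(x)\vee\neg\theta .$$

False $\mathtt S$ atoms weigh $-1$, and the other new weights are $1$. The models in which $\mathtt Z(x)$ differs from $\exists y\,\theta$ cancel. We end with a sentence $\forall x\forall y\,\psi$, where $\psi$ is quantifier-free and all new predicates are unary and latent.

A *state* is a truth assignment to the atoms in $x$ alone that satisfies $\psi(x,x)$. There are $q$ states, and state $i$ has a weight $\mu(i)$. A *table* $t$ is a truth assignment to the atoms $R(x,y)$ and $R(y,x)$, and has a weight $w(t)>0$. Let $B_{ij}$ be the set of tables that satisfy $\psi(x,y)\wedge\psi(y,x)$ for distinct objects in states $i$ and $j$.

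A *label* $\varepsilon$ is a partial table that decides all closed atoms. We write $\mathcal E$ for the set of labels, and $\varepsilon^{\mathsf T}$ for $\varepsilon$ with $x$ and $y$ exchanged. Put

$$\beta_{ij}(\varepsilon)=\sum_{t\in B_{ij},\ t\supseteq\varepsilon}w(t),\qquad b_{ij}=\{\varepsilon:\beta_{ij}(\varepsilon)>0\}.$$

Tables are labels, so $b_{ij}$ determines $B_{ij}$ and $\beta_{ij}$. The evidence gives every pair a label $\varepsilon_{uv}$, and the desired count is

$$Z=\sum_c\ \prod_v\mu(c_v)\prod_{u<v}\beta_{c_uc_v}(\varepsilon_{uv}),$$

where $c$ assigns to each object a state consistent with its evidence.

A state with $B_{ii}=\emptyset$ is a *king*. It occurs at most once in a nonzero term. Let $Z_W$ be the sum over assignments with no king outside $W\subseteq D$. Inclusion–exclusion gives

$$Z=\sum_{K\subseteq D,\ |K|\le q}\ \sum_{W\subseteq K}(-1)^{|K\setminus W|}Z_W. \tag{3}$$

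From now on, fix $W$ and the evidence inside it. Up to renaming there are finitely many choices. The *color* of $v\in V=D\setminus W$ consists of its own evidence and its labels towards $W$. After summing over the states of $W$, the quantity $Z_W$ is a fixed linear combination of sums over king-free assignments of $V$. In each sum, the weight of an object depends only on its color and state.

**Definition 2 (Network).** A *network* is a colored set $V$ with a set $I_{uv}$ of *required* labels for all $u,v\in V$, including $u=v$. For $u\ne v$, the required labels have integer exponents $d_{uv}(\varepsilon)$, written in unary, that sum to $1$. Exchanging $u$ and $v$ transposes these data.

An assignment *fits* if $I_{uv}\subseteq b_{c_uc_v}$ for all $u,v$. The value $F(N)$ of a network $N$ is defined like $Z_W$, but over fitting assignments and with pair weights $\prod_{\varepsilon\in I_{uv}}\beta_{c_uc_v}(\varepsilon)^{d_{uv}(\varepsilon)}$.

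Ordinary evidence is the network with $I_{uv}=\{\varepsilon_{uv}\}$ and $I_{vv}=\emptyset$. Its value is $Z_W$.

**Definition 3 (Pure network).** A *background* consists of finitely many *sorts*, a color for each sort, and labels $e_{XY}$ for all sorts $X,Y$, with $e_{YX}=e_{XY}^{\mathsf T}$ when $X\ne Y$. A network is *pure* over this background if its objects are divided among the sorts, have the colors of their sorts, and satisfy $e_{XY}\in I_{uv}$ for all $u\in X$ and $v\in Y$, including $u=v$.

## 3 Purification

In a pure network, every fitting assignment allows the background label on every pair. That label can therefore stand for the absence of a constraint. This section reduces arbitrary evidence to pure networks.

### 3.1 Motivation

One could simplify an instance by branching on the states of objects and shortening their lists of possible states. This can turn an easy problem into hard ones. Linear equations modulo 3 are easy to count, but become hard when one value is forbidden. Branching on states can also separate two terms that were meant to cancel.

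We therefore need two properties. The decomposition must be *exact*. Its parts must also be *realizable*, meaning that they reduce back to $\mathrm{Cond}(\Delta)$. We get both by never referring to states. The only operation will be to require further labels, with exponent $0$.

### 3.2 Algorithm

A *shape* is a matrix $b=(b_{uv})_{u,v\in V}$ of nonempty sets of labels, with $b_{vu}=b_{uv}^{\mathsf T}$ and at most $q$ distinct rows. Every fitting assignment has the shape $(b_{c_uc_v})$.

The algorithm grows a tree. A node holds requirements $I$, a set $P\subseteq V$ of *pins*, and prescribed values of $b$ on $P\times P$. It stands for the shapes that meet the requirements and have these values. The root has the requirements of the input and no pins. A node is discarded if its prescribed values contradict $I$ or the definition of a shape. Two pins are *twins* if their prescribed rows are equal.

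To *test* a list of triples $(u,v,\varepsilon)$ is to branch as follows. In the *success* child, every $\varepsilon$ is added to its $I_{uv}$. The other children record a first *failure* $(u,v,\varepsilon)$. They require the earlier triples, pin $u$ and $v$, and extend the prescribed values in every way that has $\varepsilon\notin b_{uv}$.

1. Choose representatives $r_1,\dots,r_s$ of the twin classes. Create a *bucket* for each set $\pi$ of pairs $(j,\varepsilon)$ with $j\le s$. Put all of $V$ in bucket $\emptyset$.

2. Visit the buckets by increasing $|\pi|$. While the current bucket has content $U\neq\emptyset$, do the following.

   (a) For each $x\in V$ with $U\ne\{x\}$, choose a label $\varepsilon_x$ that maximizes the size of $U_x=\{y\in U\setminus\{x\}:\varepsilon_x\in I_{xy}\}$. Test all triples $(x,y,\varepsilon_x)$ with $y\in U\setminus\{x\}$. On success, declare $U$ a *block*, record the labels $\varepsilon_x$, and empty the bucket.

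   (b) On failure at $(x,y,\varepsilon_x)$, let $r_j$ be the twin of $x$. Test all triples $(r_j,z,\varepsilon_x)$ with $z\in U_x$. On success, move $U_x$ to bucket $\pi\cup\{(j,\varepsilon_x)\}$.

   As soon as a failure increases the number of twin classes, forget the buckets and blocks and return to Step 1.

3. Group objects into sorts by color, block and recorded labels. A sort $X$ with at least two objects has a recorded label $e_{XX}$ for its own block. Test all $(x,x,e_{XX})$ with $x\in X$. On failure, move $x$ to a new singleton sort and test the rest again. Finally, pin the objects of all singleton sorts, branching on the new prescribed values.

4. Eliminate each prescribed value by the identity
$$[b_{uv}=E]=\sum_{E\subseteq E'\subseteq\mathcal E}(-1)^{|E'\setminus E|}\,[E'\subseteq b_{uv}]. \tag{4}$$

**Theorem 2 (Exactness).** *Given a network $N$, the algorithm finds in time $n^{O(\log n)}$ integers $m_i$ and pure networks $N_i$ with $F(N)=\sum_i m_iF(N_i)$. The number of sorts is bounded in terms of the theory.*

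The proofs of this theorem and of Theorems 3 and 4 are in the appendix.

### 3.3 Intuition

Each object tries to extend its most common label to a whole bucket. When this fails, two objects witness the failure. They may reveal a new kind of row, which can happen only $q$ times. Otherwise $x$ behaves like a known representative. A constant fraction of the bucket is then found to allow a new label towards that representative. Only boundedly many such facts exist, so every branch has logarithmic length.

### 3.4 Example

Take the conjunction of Formulas 1 and 2 on a graph of small maximum degree. The first test requires the label "no link" on every pair. Its success child keeps the models with at most one object in $\mathtt{In}$. A failure pins two objects that are both in $\mathtt{In}$.

If a later test fails at a twin $x$ of these pins, the non-neighbors of $x$ change bucket. Their new bucket records that they may be unlinked from a pinned member of $\mathtt{In}$. In effect, they have been placed outside $\mathtt{In}$, although the algorithm never looked at that predicate.

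### 3.5 Properties

Evidence cannot put two labels on one pair. It can imitate this modulo a prime, on a larger domain with a cyclic symmetry.

**Theorem 3 (Realizability).** *Computing $F$ on networks in which every $I_{vv}$ is nonempty reduces to $\mathrm{Cond}(\Delta)$.*

The last ingredient accounts for all cancellations.

**Theorem 4 (Pure networks).** *For every background, computing $F$ on its pure networks is polynomial-time equivalent to $\#\mathrm{CSP}(\Lambda)$ for a finite set $\Lambda$ of functions with real algebraic values.*

*Proof of Theorem 1.* There are finitely many choices of the evidence on $W$ and of a background with the number of sorts allowed by Theorem 2. Take the sets given by Theorem 4 on disjoint domains, extend their functions by zero, and let $\Lambda$ be the union. Equation 3 and Theorems 2 and 4 give the second reduction. A connected instance that mixes two of the sets has value zero, so Theorems 3 and 4 give the first. The theorem of Cai and Chen completes the proof. ∎

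## 4 Encodings

We apply Theorem 1 through the encodings of Van den Broeck, Meert, and Darwiche (2014).

### 4.1 Markov Logic Networks

Consider a network with two variables per formula and rational factors $e^w$. Hard formulas become part of $\Delta$. A soft formula with one free variable, and any quantifiers, needs only a latent unary parameter predicate. A soft formula with two free variables needs a binary one. It is covered if we allow evidence on its groundings.

That allowance is unnecessary when the formula is quantifier-free and has no latent predicate. For each non-latent atom $A(x)$, add an open predicate defined by $A'(x,y)\Leftrightarrow A(x)$. Evidence on $A'$ is just evidence on $A$. A table now determines the formula on its pair of objects, so the factor can be absorbed into $w(t)$. Diagonal groundings are absorbed into $\mu$. Our proofs use only that $w(t)=w(t^{\mathsf T})$ is a positive rational. Theorem 1 therefore applies to the partition function under evidence.

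### 4.2 Probabilistic Logic Programs

Consider a tight, constant-free ProbLog program with unary and binary predicates, two variables per rule, and rational probabilities strictly between 0 and 1. Its completion is a two-variable sentence. Declare the database relations closed and the remaining predicates open. Then $\mathrm{Cond}(\Delta)$ asks for the probability of the evidence given the database. For each such program, this is #P-hard or computable in time $n^{O(\log n)}$.

## 5 Liftability Implications

Purification is the only step that takes superpolynomial time, and some theories do not need it. Call a sentence *guarded* if every quantifier over a formula with two free variables is relativized to a binary atom containing both.

**Corollary 5.** *If $\Delta$ is guarded, or if no binary predicate is closed, then $\mathrm{Cond}(\Delta)$ is in polynomial time or #P-hard.*

*Proof.* In the first case take the all-false table, and in the second take the empty label. This label lies in every nonempty $b_{ij}$. Requiring it everywhere leaves $F$ unchanged and makes the network pure, with the colors as sorts. ∎

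The bound on the number of variables is tight, as we show in the appendix.

**Proposition 6.** *Suppose that some #P function has no $n^{O(\log n)}$ algorithm. Then there is a three-variable theory whose conditioning problem has no such algorithm and is not #P-hard.*

## 6 Related Work

The closest classifications concern *matrix partitions*. These correspond to certain universal theories over one closed symmetric relation. Göbel et al. (2015) proved a polynomial-time dichotomy for counting them when the input gives each vertex a list of allowed parts. Without lists, Dyer, Goldberg, and Richerby (2016) settled up to four parts. Theorem 1 needs no lists, and allows any binary vocabulary, weights and quantifier alternation. Its upper bound is weaker than theirs.

Feder and Hell (2006) proved a quasi-dichotomy for decision problems with lists in which every pair is constrained. Branching on majority labels comes from that line of work. What we add is a form of it that creates no lists.

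For probabilistic databases, Dalvi and Suciu (2012) classified unions of conjunctive queries, and showed that hard terms of an inclusion–exclusion formula can cancel. Kenig and Suciu (2021) restricted the probabilities to $0$, $1/2$ and $1$, which corresponds to our open predicates. Those queries may have many variables, but have no negation or alternation.

The theorem of Cai and Chen builds on Bulatov (2013) and Dyer and Richerby (2013). It treats vertex weights as functions that an instance may repeat or omit. Govorov, Cai, and Dyer (2020) handle compulsory nonnegative vertex weights for graph homomorphisms. Skolemization needs compulsory signed ones.

Several of our tools are established. Kings appear in Grädel, Kolaitis, and Vardi (1997). Interpolation and the extraction of equality by Cauchy–Schwarz follow Dyer and Greenhill (2000). Counting fixed points modulo a prime is used by Blatter and Specker (1984) and by Faben and Jerrum (2015). Our gadgets built from the target itself follow Lovász (2006) and Cai and Govorov (2020). Liu and Meng (2026) also use tensor constructions to compare products of partition functions.

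## 7 Conclusions

Conditioning a fixed two-variable theory is #P-hard or quasi-polynomial, under any mixture of open and closed predicates. Three questions remain open. We have not shown that the easy case is always polynomial. We have not shown that the criterion is decidable, because parts of $\Lambda$ are chosen non-constructively. Finally, the theorem does not cover counting quantifiers or general latent binary predicates.

## Appendix

### A Proof of Theorem 2

The children of a node partition its shapes, and Equation 4 preserves indicator functions. Thus the signed number of output networks that an assignment fits is $1$ if it fits $N$. If it does not fit $N$, it fits none of them. New requirements have exponent $0$ and do not change weights. This proves the identity.

Throughout Step 2, each $z$ in bucket $\pi$ has $\varepsilon\in I_{r_jz}$ for all $(j,\varepsilon)\in\pi$. Suppose test (a) fails at $(x,y,\varepsilon_x)$ without creating a twin class. Then $x$ has a twin $r_j$, and $\varepsilon_x\notin b_{xy}=b_{r_jy}$. Hence $(j,\varepsilon_x)\notin\pi$. If test (b) then fails at $z$, we have $\varepsilon_x\in b_{xz}\setminus b_{r_jz}$, which splits a twin class.

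Each round therefore restarts, empties the bucket, or moves at least $|U|/(2|\mathcal E|)$ objects to a later bucket. There are at most $q$ restarts and $2^{q|\mathcal E|}$ buckets. So a branch has $O(\log n)$ rounds, and the blocks finally partition $V$ into boundedly many sets.

In Step 3, two objects $x,x'$ removed from one sort are not twins, because $e_{XX}\in b_{x'x}\setminus b_{xx}$. Each sort thus has at most $q$ failures. The recorded labels supply the background between distinct objects. On the diagonal it is supplied by the successful test or, for a singleton sort, by the nonempty prescribed set $b_{xx}$. Hence the output networks are pure.

A branch has $O(\log n)$ tests and pins, so each node has $n^{O(1)}$ children. Step 4 produces $2^{O(\log^2 n)}$ terms per leaf. The total time is $n^{O(\log n)}$. ∎

### B Proof of Theorem 3

Let $p>2|\mathcal E|$ be a prime that divides no numerator or denominator of a nonzero $\mu(i)$ or $\beta_{ij}(\varepsilon)$. We build ordinary evidence on $W\cup(V\times\mathbb Z_{p^2})$. Each $(v,a)$ receives the color of $v$.

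For $u\ne v$, choose positive integers $k_\varepsilon\equiv d_{uv}(\varepsilon)\pmod{p-1}$, one for each $\varepsilon\in I_{uv}$, with sum $p^2$. This is possible because the exponents sum to $1$. Label the pair $((u,a),(v,a'))$ according to $a-a'$, using $\varepsilon$ for $k_\varepsilon$ differences.

Inside $\{v\}\times\mathbb Z_{p^2}$ there are $(p-1)(p+1)/2$ pairs of opposite nonzero differences. Give each $\varepsilon\in I_{vv}$ a positive multiple of $p-1$ of these pairs, using all of them. Within a pair, one difference receives $\varepsilon$ and the other $\varepsilon^{\mathsf T}$.

The map $(v,a)\mapsto(v,a+1)$, extended by the identity on $W$, preserves the evidence. Assignments that it does not fix lie in orbits of size $p$ or $p^2$, and contribute $0$ modulo $p$.

A fixed assignment is constant on each $\{v\}\times\mathbb Z_{p^2}$. Its weight vanishes unless the induced assignment of $V$ is king-free and fits $N$. In that case, Fermat's little theorem shows that its weight is congruent to the corresponding term of $F(N)$.

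The oracle thus gives $F(N)$ modulo $p$. After multiplication by a known denominator, $F(N)$ is an integer of polynomial length. Polynomially many primes of polynomial size determine it by Chinese remaindering. ∎

### C Proof of Theorem 4

Let $\mathbb K$ be the real number field generated by the square roots of the numbers $\beta_{ij}(\varepsilon)$. For a function $f$, we write $f^{-1}$ for the function that inverts its nonzero values and keeps its zeros.

A *spin system* has finitely many sorts with finite sets of states, finitely many nonnegative matrices between sorts, and a possibly infinite set of *measures*. A measure is a function on the states of a sort, and may be negative. All values lie in $\mathbb K$. An *instance* is a loopless multigraph with a sort and an explicitly given measure $\mu_v$ at each vertex, and a matrix $M_e$ on each edge. Its value is

$$\sum_c\prod_v\mu_v(c_v)\prod_{e=uv}M_e(c_u,c_v).$$

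A *finite part* of the system allows only finitely many of its measures. Theorem 4 follows from Lemmas 8 and 9 below, by taking a disjoint union of the resulting sets of functions.

#### C.1 Interpolation

**Lemma 7.** *Let $f_1,\dots,f_s$ be fixed functions with a common finite support $S$, and let $f$ vanish outside $S$. Suppose that $f$ has equal products on any two equally long tuples from $S$ on which every $f_j$ has equal products. Then a sum of products with occurrences of $f$ can be computed from polynomially many sums in which each occurrence is replaced by $\prod_jf_j^{m_j}$, with polynomially bounded $m_j\ge1$.*

*Proof.* Group assignments by the vector $z$, where $z_j$ is the product of $f_j$ over the arguments of all occurrences. There are polynomially many such vectors with nonzero entries. Each one determines the product of $f$. The modified sums have the form $\sum_zC_z\prod_jz_j^{m_j}$. Inverting a Vandermonde matrix in each coordinate gives all the $C_z$. ∎

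In particular, $f$ provides $f^{-1}$. If $0\le f\le1$, it also provides the indicator $[f=1]$.

A *relation* of a function $f$ with support $S$ is a vector $k\in\mathbb Z^S$ with $\prod_if(i)^{k_i}=1$. We will use this fact:

$(*)$ *Every nonempty family of real functions with support $S$ has a finite subfamily with the same common relations.*

Indeed, the common relations of a finite subfamily form a lattice $R$, and $\mathbb Z^S/R$ embeds in a power of $\mathbb R^*$. Its torsion has exponent at most $2$, so $R$ has index at most $2^{|S|}$ in its saturation. Choose a subfamily that first minimizes the rank of $R$ and then maximizes this index.

#### C.2 From pure networks to spin systems

**Lemma 8.** *For each background there are finitely many spin systems such that $F$ on pure networks reduces to them, and each of their finite parts reduces to $F$ on pure networks.*

*Proof.* **Symmetrizing the background.** Tag states with sorts. For states $i,j$ of sorts $X,Y$ that allow the background labels, put

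$$\gamma_{ij}=\sqrt{\beta_{ij}(e_{XY})\,\beta_{ji}(e_{YX})},\qquad M_\varepsilon(i,j)=\beta_{ij}(\varepsilon)/\gamma_{ij}.$$

Then $\gamma$ is positive and symmetric, and each $\gamma_{ii}$ is rational. A *generalized network* requires the background labels everywhere. It gives each pair the weight $\gamma$ times any product of the $M_\varepsilon^{\pm1}$. It may also give each object any indicators $[\varepsilon\in b_{ii}]$.

Pure networks are of this form, since their exponents sum to $1$ and $M_\varepsilon M_\varepsilon^{-1}=[\varepsilon\in b_{ij}]$. Conversely, $\gamma=\beta(e_{XY})\rho^{1/2}$ with $\rho=\beta(e_{YX}^{\mathsf T})/\beta(e_{XY})$. A generalized network is thus a pure network with extra factors $\rho^{1/2}$. Lemma 7 replaces them by powers of $\rho$, which preserve exponent sums. We may therefore work with generalized networks.

**Collecting terms.** The tagged states used by a fitting assignment pairwise allow the background labels. By inclusion–exclusion over this set of states,

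$$F=\sum_H a_HZ_H. \tag{5}$$

Here $H$ ranges over finitely many sets of tagged states, each with a rational measure $\mu$, on which $\gamma$ is everywhere positive. The function $Z_H$ sums over assignments into $H$. The coefficients do not depend on the network.

In each $H$, merge states that have the same sort and the same row of $b$, adding their measures. Delete states of measure zero, and repeat. Then combine isomorphic terms and drop those with coefficient zero. These steps preserve Equation 5.

The spin system of a remaining term $H$ has the matrices $M_\varepsilon^{\pm1}$ and, on each sort, the measures

$$\mu(i)\,\gamma_{ii}^{-1/2}\,[E\subseteq b_{ii}]\prod_{h\in H}\gamma_{hi}^{m_h}\qquad(E\subseteq\mathcal E,\ m_h\in\mathbb N). \tag{6}$$

**Charges.** The *charge* of an assignment is the vector $\chi(c)=(\prod_v\gamma_{hc_v})_{h\in H}$. It takes polynomially many values. Let $\Gamma=(\log\gamma_{ij})$, and let $k$ count the occurrences of each state. The charge determines $\Gamma k$. Since $\Gamma$ is symmetric, it also determines $k^{\mathsf T}\Gamma k$. Hence, for a known positive function $g$,

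$$\prod_{u<v}\gamma_{c_uc_v}=g(\chi(c))\prod_v\gamma_{c_vc_v}^{-1/2}. \tag{7}$$

Use the same exponents $m_h$ at all vertices of a spin instance and interpolate. This splits its value by charge, and Equation 7 then gives $Z_H$. The first reduction follows.

For the second, take a generalized network whose objects are divided into a fixed number of groups $V_1,\dots,V_s$. It suffices to split $Z_H$ according to the charges $\chi(c|V_1),\dots,\chi(c|V_s)$, using an oracle for $F$. We can then divide by $g$ and give each group its own measure (6). We proceed by decreasing $|H|$. Larger terms can already be computed and subtracted, so assume that $H$ has maximum size.

**Isolating a term.** Add a *core* with one object for each $h\in H$, of the sort of $h$. Using Equation 4, prescribe that its shape is exactly $(b_{hh'})$. An assignment of the core into a term $H'$ preserves sorts and $b$. It is injective, because equal rows were merged, and so it is bijective. It identifies $H'$ with $H$ under some measure $\mu'$. Let $a_{\mu'}$ be the total coefficient of $\mu'$. Then $a_\mu$ is $a_H$ times the number of automorphisms of $(H,\mu)$, which is nonzero.

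For each $h$, add $m_h$ helpers of the sort of $h$, and prescribe their shape towards the core to be the row of $h$. This forces them into state $h$. All new pairs have weight $\gamma$. Helpers for the same $h$ are interchangeable, so expanding their prescriptions gives only polynomially many distinct networks, with multinomial coefficients.

Let $\mathrm{wt}_{\mu'}(c)$ be the weight under $\mu'$ of an assignment $c$ of the original objects. Up to a known nonzero factor, we obtain

$$\sum_{\mu'}a_{\mu'}\sum_c \mathrm{wt}_{\mu'}(c)\prod_h\bigl(\mu'(h)\chi_h(c)\bigr)^{1+m_h}.$$

Interpolation splits $\sum_{\mu',c}a_{\mu'}\mathrm{wt}_{\mu'}(c)$ according to the vector $z=(\mu'(h)\chi_h(c))_h$.

**Separating the groups.** Apply this procedure after replacing every object of $V_r$ by $p^{2r}$ copies, for a large prime $p$. Copies inherit the indicators of their originals. Copies of different objects inherit the pair weight, and copies of one object are joined by $\gamma$.

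Cyclic shifts of the copies preserve both the weight and $z$. Modulo $p$, only assignments that are constant on copies remain. We have $\xi^{p^2}\equiv\xi$ for all $p$-integral $\xi\in\mathbb K$, because $\mathbb K$ is generated by square roots. Also, $p-1$ divides $\binom{p^{2r}}2$ and $\gamma_{ii}$ is rational. So a remaining assignment has weight congruent to $\mathrm{wt}_{\mu'}(c)$, and

$$z_h=\mu'(h)\prod_r\chi_h(c|V_r)^{p^{2r}}.$$

The numbers $\chi_h(c|V_r)^2$ are rational, with prime exponents of size $O(|V|)$. Once $p$ exceeds a constant times $|V|$, the vector $z$ determines $\mu'$ and all the group charges. Select $\mu'=\mu$, divide by $a_\mu$, and apply Chinese remaindering in a fixed basis of $\mathbb K$. ∎

#### C.3 From spin systems to #CSP

**Lemma 9.** *For each spin system there is a finite set $\Lambda$ of $\mathbb K$-valued functions such that the system reduces to $\#\mathrm{CSP}(\Lambda)$, and $\#\mathrm{CSP}(\Lambda)$ reduces to a finite part of the system.*

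*Proof.* **Pruning.** Give each vertex of an instance the list of all states of its sort. Rows of matrices are always restricted to the current list at the other endpoint. A nonempty set $A$ may be deleted from the list of $v$ for either of two reasons:

- (R1) on some edge at $v$, all rows indexed by $A$ are zero;
- (R2) $\sum_{i\in A}\mu_v(i)=0$, and on each edge at $v$ the rows indexed by $A$ are equal.

Both deletions preserve the value. Both remain valid when other lists shrink. We delete until no rule applies, and record distinct real times for the deletions. If a list becomes empty, the value is zero. Otherwise we call the instance *pruned*.

Two surviving states at $v$ are in the same *class* if their rows are proportional on each edge at $v$. The *type* of $v$ consists of its sort, its sequence of deleted sets with their reasons, and its partition into classes. There are finitely many types.

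For an edge $e$, let $a_e(i)>0$ be the maximum of row $i$, and let $a'_e(j)>0$ be the maximum of column $j$. At either endpoint, we call these the *scales* of $e$. Define

$$N_e(i,j)=\frac{M_e(i,j)}{a_e(i)\,a'_e(j)},\qquad u_v(C)=\sum_{i\in C}\mu_v(i)\prod_{e\ni v}a_e(i),$$

where the product uses the scales at $v$. The matrix $N_e$ depends only on classes. The value of the instance equals that of the #CSP instance on classes with functions $N_e$ and $u_v$.

Let $\Lambda_\infty$ contain these functions for all pruned instances. Its domain is the disjoint union of the class sets of all types, and functions are extended by zero. It has finitely many binary functions and possibly infinitely many unary ones. We first show that each finite $\Lambda\subseteq\Lambda_\infty$ reduces to a finite part of the system.

**One instance for all types.** Take a disjoint union of pruned instances that produce the functions of $\Lambda$. We must connect vertices of the same type without making their deletions depend on one another in a cycle.

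Two vertices with the same type and deletion times can be identified, keeping either measure. All deletions stay valid, no new deletion becomes possible, and the classes are unchanged. Simultaneous deletions can be performed in any order.

A *clone* of $v$ is a new vertex with the same measure, edges and deletions. We may move one of its deletions from time $t$ to $t'$, provided no other deletion of the original instance lies between these times. Adding it changes no list or class.

Now take two increasing time sequences for $v$ that differ in at most one entry. An increasing change of the time axis gives $v$ the first sequence and clears the interval between the two differing entries. We thus obtain a copy of the instance in which $v$ and a clone have these two sequences.

Any two increasing sequences of equal length are connected by single-entry changes. So we can join two vertices of the same type by a chain of clone pairs, each in a fresh copy of the first vertex's instance. We identify consecutive ends and keep the measures of the two original vertices. Doing this for all required pairs gives one fixed pruned instance $J$.

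An instance *over* $J$ is a multigraph mapped to $J$, from which it inherits final lists, measures and matrices. It is *full* if each vertex has an edge above every edge at its image. The deletions of $J$ can be replayed on a full instance. Hence full instances reduce to the finite part given by the measures of $J$.

Merge the states of $J$ that have equal rows on all edges. The result is *stable*: no measure value is zero, no row is zero, and no two states at a vertex have equal rows on all edges. A *gadget* at $v$ is a full instance with a root above $v$, whose measure is omitted. Summing over its other vertices gives a function of the root's state.

**Claim.** *Let $v$ be a vertex of a stable instance.*

1. *Some gadget at $v$ is nowhere zero.*
2. *If all nowhere-zero gadgets at $v$ have equal products on two equally long tuples $x,x'$, then so do all scales at $v$.*
3. *If moreover all classes of the instance are singletons, then so does $\mu_v$.*

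*Proof of the claim.* Append a list of all states at $v$ to both tuples, and let $k$ be their new length. Now every gadget has equal products on $x$ and $x'$. For part 1, start with empty tuples.

The product of a gadget on $x$ is its value at $x$ in the $k$-th power of the instance. This power has $k$-tuples as states, product measures, and tensor powers as matrices. Two tuples have equal rows exactly when they have the same sequence of classes and the same products of scales. Merge such tuples and delete those of total measure zero. Call the rest *survivors*. We may restrict all non-root vertices to survivors.

Let $a(i)$ be the vector of scales of a state $i$. For a class $C$, consider

$$P_C=\sum_{i\in C}\mu(i)\,[a(i)]$$

in the group algebra of positive vectors under multiplication. It is nonzero, because distinct states of $C$ have distinct scale vectors. The group is torsion-free and abelian, so the algebra has no zero divisors.

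The merged measures for a class sequence $(C_1,\dots,C_k)$ are the coefficients of $\prod_rP_{C_r}$. Hence every class sequence has a survivor. Multiplying the leading parts with respect to one scale shows that the maximum of this scale over the class sequence is also attained by a survivor.

It follows that the survivors form a stable instance, since every deleted column is a positive multiple of a surviving one. It also follows that the row of any tuple $x$ on an edge $e$, restricted to survivors, has maximum $\prod_ra_e(x_r)$.

Take one vertex for each survivor. For each edge $e$ and each pair of survivors $y,y'$ at its ends, require that the matrix entry between their assigned states equal the entry at $(y,y')$. This indicator is a polynomial in that entry. We choose it without constant term when the required entry is nonzero. Expanding the polynomials gives a linear combination of full instances.

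An assignment that meets all requirements is injective, by stability. It is therefore an *automorphism*, by which we mean a permutation of the survivors that preserves matrix entries. Its weight is the product $m\ne0$ of the measures of all survivors.

Add a root and require it, in the same way, to have the rows of $x$. At a tuple $x''$, this combination of gadgets equals $m$ times the number of automorphisms that carry the rows of $x$ to those of $x''$. It is nonzero at $x$, which proves part 1. It is therefore nonzero at $x'$. So $x$ and $x'$ have the same row maxima, which proves part 2.

If all classes are singletons, no tuples are merged or deleted. Instead of adding a root, make the vertex $x$ the root. The value at $x'$ is then $m/\mu(x')$ times the number of automorphisms taking $x$ to $x'$. That number is zero or the number fixing $x$. The values at $x$ and $x'$ are equal and nonzero, so $\mu(x)=\mu(x')$. This proves the claim.

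**Removing the measures.** Call a function *available* if it can be allowed in instances over $J$, along with those already obtained, while keeping the reduction to the finite part. Products and partial sums of available functions are available.

By part 1 and $(*)$, choose at each vertex of $J$ finitely many nowhere-zero gadgets with the same relations as all such gadgets. Attaching them makes any instance over $J$ full. Lemma 7 with $f=1$ therefore evaluates all instances over $J$. By part 2, the scales and their inverses are available, and hence so are the $N_e$.

At each vertex choose integers $m_e$ such that

$$\bar\mu(C)=\sum_{i\in C}\mu(i)\prod_ea_e(i)^{m_e}\ne0$$

for all classes $C$. They exist because $\prod_CP_C\ne0$ and distinct characters of a free abelian group are linearly independent.

The classes, with measures $\bar\mu$ and matrices $N_e$, form a stable instance whose own classes are singletons. Its gadgets are available. By part 3, $(*)$ and Lemma 7, so is $\bar\mu^{-1}$. We can now sum over classes with weight $1$.

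**Equality.** Let $v,v'$ be equal or form a clone pair. Let $e$ range over their common edges, which determine the classes. Writing $N_e(C)$ for a row, the function

$$G(C,C')=\prod_e\frac{\langle N_e(C),N_e(C')\rangle^2}{\|N_e(C)\|^2\,\|N_e(C')\|^2}$$

is available. By Cauchy–Schwarz, $0\le G\le1$, with $G=1$ exactly when $C=C'$. Lemma 7 makes equality of classes available.

The clone chains now carry a variable to every vertex of its type that produces a function of $\Lambda$. There we can apply $N_e$. We obtain $u_v$ by attaching, through equality, a fresh vertex above $v$ with measure $\mu_v$ and the scales of the original edges of $v$. A #CSP instance that uses a variable with two types has value zero, and an unused variable contributes a constant. Thus $\#\mathrm{CSP}(\Lambda)$ reduces to a finite part of the system.

**Finitely many unary functions.** Let $\Lambda$ contain the binary functions of $\Lambda_\infty$. For each support $S$ of its unary functions, add a finite subfamily as in $(*)$. It remains to reduce instances over $\Lambda_\infty$ to $\#\mathrm{CSP}(\Lambda)$.

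Let $R$ be the lattice of common relations for $S$. Every unary $u\in\Lambda_\infty$ with support $S$ defines a character of $\mathbb Z^S/R\cong\mathbb Z^a\times(\mathbb Z/2)^b$. So on $S$,

$$u(i)=\sigma(i)\prod_{j=1}^at_j^{\nu_j(i)}.$$

The integer functions $\nu_j$ are fixed, and $\sigma$ is one of finitely many sign functions that respect $R$. The numbers $t_j\in\mathbb K^*$ are fixed monomials in the values of $u$. Lemma 7 lets us use every $\sigma$ and every $2^{\nu_j}$, extended by zero.

An instance may contain many different numbers $t$. Take a prime ideal of $\mathbb K$ of polynomial norm, at which all nonzero numbers in the instance are units. Let $\zeta$ generate the multiplicative group of its residue field. Write each $t$ as $\zeta^{k_t}$ by exhaustive search.

Replacing $t$ by $\xi^{k_t}$ turns the value of the instance into a Laurent polynomial in $\xi$ of polynomial degree. Repeating the functions $2^{\nu_j}$ evaluates it at $\xi=2,4,8,\dots$, which gives its coefficients. Substituting $\zeta$ gives the original value modulo the ideal.

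That value has polynomial length and a known denominator. Only polynomially many rational primes must be excluded. The ideals above polynomially many other small primes therefore determine it by Chinese remaindering. ∎

### D Proof of Proposition 6

We use delayed diagonalization (Ladner 1975). Counting independent sets is #P-hard, so by assumption it has no $n^{O(\log n)}$ algorithm. Enumerate the machines clocked by bounds $c\,n^{c\log n}$. Each of them errs on infinitely many graphs. Hence there is a computable $r(m)\ge m$ such that each of the first $m$ machines errs on a graph with between $m$ and $r(m)$ vertices.

Iterate a time-constructible function to obtain a sequence with $n_{i+1}>2^{r(m_i)}$, where $m_i=2^{2^{n_i}}$. Let $S=\bigcup_i[n_{2i},n_{2i+1})$. Membership of $n$ in $S$ is decidable in time $O(n)$.

Kopczyński and Tan (2015, Proposition 3.1) show that every such set is the set of model sizes of a three-variable sentence $\Theta$ with equality and binary predicates. Declare these predicates open. With a fresh closed $\mathtt{Link}$, a fresh latent $\mathtt{In}$, and unit weights, let

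$$\Delta=\Theta\wedge\forall x\forall y\,\neg\bigl(\mathtt{Link}(x,y)\wedge\mathtt{In}(x)\wedge\mathtt{In}(y)\bigr).$$

For $n\in S$, divide the answer for a graph by the answer for the edgeless graph, and multiply by $2^n$. This counts independent sets. An $n^{O(\log n)}$ algorithm for $\mathrm{Cond}(\Delta)$ would thus give a clocked machine that is correct on every interval $[n_{2i},r(n_{2i})]$. That contradicts the choice of $r$.

Suppose instead that counting independent sets reduces to $\mathrm{Cond}(\Delta)$. Simulate the reduction on an $n$-vertex graph. Answer queries of domain size at most $\log\log n$ by enumeration, and answer all others with $0$. This takes polynomial time.

For large odd $i$ and $m_i\le n\le r(m_i)$, every query has domain size below $n_{i+1}$. If that size lies in $S$, it is below $n_i\le\log\log n$. So the simulation is correct on the whole interval, which again contradicts the choice of $r$. ∎
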